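\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hk}{\widehat{k}}
\newcommand{\tdp}{\tau_{\rm dp}}

\title{A short proof of the minimax rate for early stopping\\ in Ensemble Kalman--Bucy Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear inverse problem with a Gaussian prior, the scale of the prior can be selected by running the ensemble Kalman--Bucy filter until the residual falls to the noise level. Tienstra and Reich derive a convergence rate for the resulting estimator from the oracle inequalities of Blanchard, Hoffmann and Rei{\ss}. This paper gives a short direct proof. An elementary inequality bounds the distance between two estimators on the regularisation path by the difference of their residuals. After that, only one moment estimate for the residual at a deterministic time is needed. We obtain the minimax rate for the reparameterised signal and, by the same argument, the faster minimax rate for the original signal. The theorem as printed needs two corrections, one to the exponent and one to the condition on the threshold. We show that both are necessary.
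\end{abstract}

\section{Introduction}

The scale of a Gaussian prior determines how strongly a Bayesian inverse problem is regularised, and the right scale depends on the unknown smoothness of the signal. Tienstra and Reich \cite{TR} treat the scale as the time variable of the ensemble Kalman--Bucy filter (EnKBF) and select it by the discrepancy principle. Their main theorem bounds the mean squared error of the stopped posterior mean. Its proof passes the analysis of the random stopping time to the oracle theory of \cite{BHR}. Here we carry out that analysis directly. The only result we import is a textbook moment inequality for sums of independent random variables.

\subsection{Problem Formulation}

Let $G:H_1\to H_2$ be a known, compact and injective linear operator between Hilbert spaces, with singular system $(\sigma_i;v_i,u_i)$. The data are
\begin{equation}\label{eq:model}
Y=G\theta^\dagger+\delta\,\Xi,\qquad \delta=n^{-1/2},
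\end{equation}
where $\Xi$ is Gaussian white noise. Let $C_0$ be a covariance operator with $C_0v_i=\lambda_iv_i$, and let $P_n$ be the projection onto $u_1,\dots,u_D$, where $D=D(n)$. We consider the estimators $\hth_0=0$ and
\begin{equation}\label{eq:estimator}
\hth_\tau=C_0G^*\left(GC_0G^*+\tau^{-2}I\right)^{-1}P_nY,\qquad \tau>0.
\end{equation}
This is the posterior mean for the prior $\mathcal N(0,n^{-1}\tau^2C_0)$ on the first $D$ coordinates. With time suitably normalised, it is also the mean of the mean-field EnKBF at time $\tau^2$ \cite[Section~3]{TR}. Given a threshold $\kappa>0$, the discrepancy principle stops at
\begin{equation}\label{eq:dp}
\tdp=\inf\left\{\tau>0:\|P_n(Y-G\hth_\tau)\|^2\le\kappa\right\}.
\end{equation}
Writing $\theta_i=\langle\theta,v_i\rangle$, we define the Sobolev norms and balls
\[
\|\theta\|_b^2=\sum_{i=1}^\infty i^{2b}\theta_i^2,\qquad S^b(\rho)=\{\theta:\|\theta\|_b\le\rho\}.
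\]

Suppose that $\sigma_i\asymp i^{-p}$ and $\lambda_i\asymp i^{-2\alpha-1}$. Theorem~2.1 of \cite{TR} assumes that $\kappa\asymp D/n$ and that, as $n\to\infty$,
\begin{equation}\label{eq:H}
D\asymp n^{1/(2p+1)},\qquad \beta<2\alpha+2p+1,\qquad n^{1/(2\beta+2p+2\alpha+2)}\ge\sqrt D.
\end{equation}
Its conclusion is printed as
\begin{equation}\label{eq:printed}
\sup\,\E\|\hth_{\tdp}-\theta^\dagger\|^2\lesssim n^{-4\beta/(2\beta+2p+2\alpha+2)}.
\end{equation}
The right-hand side is identified there as the minimax rate for the reparameterised signal $\widetilde\theta^\dagger=C_0^{-1/2}\theta^\dagger$. The statement takes the supremum over $\theta^\dagger\in S^\beta(1)$, whereas its proof places the smoothness condition on $\widetilde\theta^\dagger$. We treat both classes.

\begin{remark}\label{rem:corrections}
Read literally, this statement is false, for two reasons.
\begin{enumerate}
\item The minimax rate for $\widetilde\theta^\dagger$ is
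\begin{equation}\label{eq:intended}
\delta^{4\beta/(2\beta+2p+2\alpha+2)}=n^{-2\beta/(2\beta+2p+2\alpha+2)},
\end{equation}
so \eqref{eq:printed} has $n^{-1}$ in the place of $\delta$. For $\beta>0$, no estimator satisfies \eqref{eq:printed} over $\theta^\dagger\in S^\beta(1)$.
\item The condition $\kappa\asymp D/n$ is too weak: for $\kappa=D/(2n)$ the estimator is inconsistent. The result of \cite{BHR} on which the proof relies requires $|\kappa-D/n|\lesssim\sqrt D/n$, a tolerance that also appears in \cite[Section~4]{TR}.
\end{enumerate}
We prove the theorem with the rate \eqref{eq:intended} or better, for all parameters allowed by \eqref{eq:H}, and with a tolerance for $\kappa$ at least as wide as $\sqrt D/n$. Our bounds also give \eqref{eq:printed} itself whenever any estimator attains it. The negative statements are proved in Remark~\ref{rem:printed} and Proposition~\ref{prop:sharp}.
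\end{remark}

\subsection{Previous work on early stopping and ensemble Kalman inversion}

The deterministic theory of the discrepancy principle is presented in \cite{EHN}. For white noise, the closest work is that of Blanchard, Hoffmann and Rei{\ss} \cite{BHR}. They bound the prediction error in a few lines, using $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$ (their Proposition~2.1). Their bound for the reconstruction error takes considerably more work. They split the error at the random time into a bias and a stochastic part, and control the latter by a maximal inequality for weighted $\chi^2$ sums. They then prove deviation bounds for the weak bias and the weak variance at the random time, and transfer each to the strong norm. Finally, they compare an oracle proxy with two balanced oracles (Theorems~2.8 and~3.5). For a rule that may stop only after a prescribed positive time, the rate \eqref{eq:intended} for $\widetilde\theta^\dagger$ is their Corollary~3.7, applied to the operator $GC_0^{1/2}$. This reduction is the route taken in \cite{TR}.

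Related rules have been analysed for spectral cut-off \cite{BHR2} and for conjugate gradients \cite{HR}. Celisse and Wahl \cite{CW} treat kernel regression, using deviation inequalities for both tails of the stopping time. On the Bayesian side, deterministic scalings of the prior are studied in \cite{KVZ} and likelihood-based scalings in \cite{SVZ}. The method of \cite{TR} is carried over to semilinear problems in \cite{TH}.

Two of our steps come from this literature. Lemma~\ref{lem:path} is a weighted refinement of the argument for Proposition~2.1 of \cite{BHR}; comparing two Tikhonov solutions through residuals is also familiar from the deterministic theory, see for example \cite{JL}. In Lemma~\ref{lem:moments} we bound the upper tail of the stopping time through the residual at a fixed time, as in Proposition~1 of \cite{CW}.

\subsection{Main contributions and paper outline}

Our proof rests on the inequality
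\begin{equation}\label{eq:key}
(x-y)^2\le(1-y)(x^2-y^2),\qquad 0\le y\le x\le1,
\end{equation}
which holds because the right side minus the left side equals $y(x-y)(2-x-y)$. In our application the extra factor $1-y$ is the filter function, and it cancels the growth of $\sigma_i^{-2}$ at high frequencies. The short argument for the prediction error therefore applies directly to the reconstruction error. Bias and variance are computed only at deterministic times. We need no oracle inequality, no transfer of bias or variance between norms, no maximal inequality and no bound on the probability of stopping too early.

The argument covers the rule \eqref{eq:dp} as defined, starting from $\tau=0$. It also treats a range of Sobolev losses at once. In particular, it shows that the stopped estimator is minimax for $\theta^\dagger$ itself, for which the argument in \cite{TR} gives only a suboptimal rate.

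Section~\ref{sec:theory} contains the assumptions, four short lemmas, the theorem and its consequences. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix} states the moment inequality and proves the lower bounds behind Remark~\ref{rem:corrections}. These lower bounds play no part in the proof of the theorem.

\subsection{Further notation}

We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $\|Z\|_{L^\ell}=(\E|Z|^\ell)^{1/\ell}$. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The constant $C$ is deterministic. It may depend on the fixed exponents, the radius $\rho$ and the constants in the assumptions, but not on $n$, $\theta^\dagger$ or the indices $i,k$. Sums and maxima without a stated range are taken over $1\le i\le D$.

\section{Theoretical results on adaptive estimation}\label{sec:theory}

In the singular basis, \eqref{eq:model} becomes
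\[
Y_i=\sigma_i\theta_i^\dagger+n^{-1/2}\epsilon_i,\qquad i\ge1,
\]
with independent standard Gaussian variables $\epsilon_i$.

\subsection{Structural Assumptions}

Below, $b$ is the smoothness of $\theta^\dagger$ and the error is measured in $\|\cdot\|_\gamma$. The choice $\gamma=0$ gives the error for $\theta^\dagger$, and $\gamma=\alpha+1/2$ gives the error for $\widetilde\theta^\dagger$.

\begin{assump}\label{ass}
For some $p,\alpha>0$ we have $\sigma_i\asymp i^{-p}$, $\lambda_i\asymp i^{-2\alpha-1}$ and $D\asymp n^{1/(2p+1)}$. The signal $\theta^\dagger$ lies in $S^b(\rho)$, and
\[
0\le b\le p+\tfrac12,\qquad 0\le\gamma\le b\wedge\left(\alpha+\tfrac12\right).
\]
The threshold $\kappa>0$, which may depend on the data, satisfies
\begin{equation}\label{eq:kappa}
|n\kappa-D|\lesssim m,\qquad\text{where } m:=n^{1/(2b+2p+1)}.
\end{equation}
\end{assump}

This assumption is in force throughout. With $s:=p+\alpha+1/2$ and $q:=p+\gamma$, it implies
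\begin{equation}\label{eq:ranges}
\sqrt D\lesssim m\lesssim D,\qquad q\le s,\qquad b+p\le2s,\qquad 2s>1.
\end{equation}

We index the path by the resolution level $k=\tau^{1/s}\in[0,\infty)$ and put $\hk=\tdp^{1/s}$. Define the filter function and its complement by
\[
g_i(k)=\frac{k^{2s}\lambda_i\sigma_i^2}{1+k^{2s}\lambda_i\sigma_i^2},\qquad r_i(k)=1-g_i(k).
\]
The estimator \eqref{eq:estimator} and the squared residual in \eqref{eq:dp} are then
\[
\hth(k)=\sum_i\frac{g_i(k)Y_i}{\sigma_i}\,v_i,\qquad R(k)=\sum_i r_i(k)^2Y_i^2 .
\]
Each $r_i$ decreases continuously from $1$ to $0$, so $\hk$ is finite. Since $\lambda_i\sigma_i^2\asymp i^{-2s}$, we have for $k>0$
\begin{equation}\label{eq:filter}
g_i(k)\asymp1\wedge(k/i)^{2s},\qquad r_i(k)\asymp1\wedge(i/k)^{2s}.
\end{equation}

\subsection{Theoretical Results}

We will compare $\hth(\hk)$ with $\hth(m)$. The first two lemmas are the usual calculations at a deterministic level.

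\begin{lemma}\label{lem:filter}
For $k\ge1$,
\begin{enumerate}
\item[(a)] $r_i(k)\lesssim(i/k)^a$ for $0\le a\le2s$,
\item[(b)] $\max_i\, i^{2\gamma}\sigma_i^{-2}g_i(k)\lesssim(k\wedge D)^{2q}$,
\item[(c)] $\sum_i g_i(k)\asymp k\wedge D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:filter}, because $1\wedge x^{2s}\le x^a$ for $x>0$ and $0\le a\le2s$. In the same way, $q\le s$ gives $g_i(k)\lesssim1\wedge(k/i)^{2q}$. Together with $i^{2\gamma}\sigma_i^{-2}\asymp i^{2q}$, this proves (b). In (c), the terms with $i\le k\wedge D$ are each of order one. Further terms occur only if $k<D$, and their sum is $\lesssim k^{2s}\sum_{i>k}i^{-2s}\lesssim k$ since $2s>1$.
\end{proof}

\begin{lemma}\label{lem:fixed}
We have $\E\|\hth(m)-\theta^\dagger\|_\gamma^2\lesssim m^{2q+1}/n$.
\end{lemma}

\begin{proof}
The left-hand side equals
\[
\sum_i i^{2\gamma}r_i(m)^2(\theta_i^\dagger)^2+\sum_{i>D}i^{2\gamma}(\theta_i^\dagger)^2+\frac1n\sum_i i^{2\gamma}\sigma_i^{-2}g_i(m)^2 .
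\]
By Lemma~\ref{lem:filter}(a) with $a=b-\gamma$, and since $D\gtrsim m$, the first two terms are $\lesssim m^{-2(b-\gamma)}\le m^{2q+1}/n$. By parts (b) and (c), the third term is $\lesssim m^{2q}\cdot m/n$.
\end{proof}

The next lemma is the main step. It holds for every realisation of the data, and it involves the stopping time only through
\[
M:=m\vee(\hk\wedge D).
\]

\begin{lemma}\label{lem:path}
We have $\|\hth(\hk)-\hth(m)\|_\gamma^2\lesssim M^{2q}\,|R(m)-\kappa|$.
\end{lemma}

\begin{proof}
Let $k=\hk\wedge m$ and $k'=\hk\vee m$, so that $k'\ge1$ and $k'\wedge D\le M$. Apply \eqref{eq:key} with $x=r_i(k)$ and $y=r_i(k')$, and then Lemma~\ref{lem:filter}(b):
\begin{align*}
\|\hth(k')-\hth(k)\|_\gamma^2
&=\sum_i i^{2\gamma}\sigma_i^{-2}\,\bigl(r_i(k)-r_i(k')\bigr)^2\,Y_i^2\\
&\le\sum_i i^{2\gamma}\sigma_i^{-2}g_i(k')\,\bigl(r_i(k)^2-r_i(k')^2\bigr)\,Y_i^2\\
&\lesssim M^{2q}\,|R(m)-R(\hk)|.
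\end{align*}
If $\hk>0$, then $R(\hk)=\kappa$ by continuity. If $\hk=0$, then $R(m)\le R(\hk)\le\kappa$. In both cases $|R(m)-R(\hk)|\le|R(m)-\kappa|$.
\end{proof}

One moment estimate controls both factors on the right-hand side.

\begin{lemma}\label{lem:moments}
We have $\|R(m)-\kappa\|_{L^2}\lesssim m/n$, and $\E M^a\lesssim m^a$ for $0<a\le4s$.
\end{lemma}

\begin{proof}
Put $\ell=4s+1$ and $\mu_i=\sqrt n\,\sigma_i\theta_i^\dagger$. Fix a deterministic $k\ge m$ and write $r_i=r_i(k)$. Expanding $nR(k)=\sum_ir_i^2(\mu_i+\epsilon_i)^2$ gives
\begin{equation}\label{eq:split}
n\bigl(R(k)-\kappa\bigr)=X(k)-N(k),
\end{equation}
where $N(k)=\sum_i(1-r_i^2)$ and
\[
X(k)=(D-n\kappa)+\sum_ir_i^2\mu_i^2+\sum_iZ_i,\qquad Z_i=r_i^2\left(\epsilon_i^2-1+2\mu_i\epsilon_i\right).
\]
Since $g_i\le1-r_i^2\le2g_i$, Lemma~\ref{lem:filter}(c) shows that $N(k)\asymp k\wedge D$. Lemma~\ref{lem:filter}(a) with exponent $b+p$ shows that $\sum_ir_i^2\mu_i^2\lesssim nk^{-2(b+p)}\le m$. The $Z_i$ are independent and centred, with $\|Z_i\|_{L^\ell}^2\lesssim1+r_i^2\mu_i^2$. The Marcinkiewicz--Zygmund inequality (Theorem~\ref{thm:MZ}), together with \eqref{eq:kappa} and \eqref{eq:ranges}, therefore yields
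\begin{equation}\label{eq:X}
\|X(k)\|_{L^\ell}\lesssim m+m+\sqrt{D+m}\lesssim m .
\end{equation}
Taking $k=m$ in \eqref{eq:split} and \eqref{eq:X} proves the first claim.

If $M>k$, then $k<D$ and $k<\hk$. Hence $R(k)>\kappa$, and \eqref{eq:split} gives $X(k)>N(k)\gtrsim k$. By Markov's inequality and \eqref{eq:X}, $\PP(M>k)\lesssim(m/k)^\ell$ for every $k\ge m$. Since $a\le\ell-1$,
\[
\E M^a=m^a+\int_m^\infty ak^{a-1}\,\PP(M>k)\,{\rm d}k\lesssim m^a. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\[
\sup_{\theta^\dagger\in S^b(\rho)}\E\|\hth_{\tdp}-\theta^\dagger\|_\gamma^2\lesssim n^{-2(b-\gamma)/(2b+2p+1)}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:moments},
\[
\E\|\hth(\hk)-\hth(m)\|_\gamma^2\lesssim\left(\E M^{4q}\right)^{1/2}\|R(m)-\kappa\|_{L^2}\lesssim\frac{m^{2q+1}}{n}=n^{-2(b-\gamma)/(2b+2p+1)}.
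\]
The claim follows from Lemma~\ref{lem:fixed} and the triangle inequality.
\end{proof}

The threshold $\kappa=D/n$ satisfies \eqref{eq:kappa} for every $b$. With this choice the estimator adapts to all $b\in[0,p+1/2]$, whatever the value of $\alpha>0$. We now read off the main theorem of \cite{TR}.

\begin{cor}[Theorem 2.1 of \cite{TR}, corrected and sharpened]\label{cor:TR}
Let $\sigma_i\asymp i^{-p}$ and $\lambda_i\asymp i^{-2\alpha-1}$ with $p,\alpha>0$, and let \eqref{eq:H} hold for some $\beta\ge0$. Suppose that $\kappa>0$ and $|n\kappa-D|\lesssim n^{1/(2\beta+2p+2\alpha+2)}$, which is the case if $|\kappa-D/n|\lesssim\sqrt D/n$. Then
\begin{align}
\sup_{\widetilde\theta^\dagger\in S^\beta(1)}\E\|C_0^{-1/2}\hth_{\tdp}-\widetilde\theta^\dagger\|^2&\lesssim n^{-2\beta/(2\beta+2p+2\alpha+2)},\label{eq:c1}\\
\sup_{\widetilde\theta^\dagger\in S^\beta(1)}\E\|\hth_{\tdp}-\theta^\dagger\|^2&\lesssim n^{-(2\beta+2\alpha+1)/(2\beta+2p+2\alpha+2)},\label{eq:c2}\\
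\sup_{\theta^\dagger\in S^\beta(1)}\E\|\hth_{\tdp}-\theta^\dagger\|^2&\lesssim n^{-2\beta/(2\beta+2p+1)}.\label{eq:c3}
\end{align}
In particular, all three risks are $\lesssim\delta^{4\beta/(2\beta+2p+2\alpha+2)}$.
\end{cor}

\begin{proof}
Comparing powers of $n$ in \eqref{eq:H} gives $2\beta+2p+2\alpha+2\le4p+2$, that is, $\beta+\alpha\le p$. Moreover, $\|C_0^{-1/2}\theta\|_a\asymp\|\theta\|_{a+\alpha+1/2}$ for all $a\ge0$. Thus Theorem~\ref{thm:main} applies with $b=\beta+\alpha+1/2$. It gives \eqref{eq:c1} for $\gamma=\alpha+1/2$ and \eqref{eq:c2} for $\gamma=0$. For \eqref{eq:c3}, take $b=\beta$ and $\gamma=0$. This increases $m$, so \eqref{eq:kappa} still holds.
\end{proof}

\begin{remark}\label{rem:printed}
By Proposition~\ref{prop:sharp}(a), the rates \eqref{eq:c1}--\eqref{eq:c3} are all minimax. This settles when the printed bound \eqref{eq:printed} holds. Over $\widetilde\theta^\dagger\in S^\beta(1)$, it follows from \eqref{eq:c2} if $\beta\le\alpha+1/2$, and otherwise it fails for every estimator. Over $\theta^\dagger\in S^\beta(1)$ with $\beta>0$, it fails for every estimator, because $\beta+\alpha\le p$ implies
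\[
\frac{4\beta}{2\beta+2p+2\alpha+2}\ge\frac{2\beta}{2p+1}>\frac{2\beta}{2\beta+2p+1}.
\]
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} does not use Gaussianity. It suffices that the $\epsilon_i$ are independent and centred, with unit variance and uniformly bounded moments of order $8s+2$. Likewise, \eqref{eq:kappa} is needed only in the norm of $L^{4s+1}$, which allows for an estimated noise level.
\end{remark}

The same lemmas give contraction of the stopped posterior. Let $\Pi_{n,\tau}(\cdot\mid Y)$ be the posterior for the prior with independent coordinates $\theta_i\sim\mathcal N(0,n^{-1}\tau^2\lambda_i)$ for $i\le D$, and $\theta_i=0$ for $i>D$. The factor $n^{-1}$, which is not written in \cite{TR}, is what makes \eqref{eq:estimator} the posterior mean at noise level $n^{-1/2}$.

\begin{cor}\label{cor:contraction}
Under Assumption~\ref{ass}, for every sequence $L_n\to\infty$,
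\[
\sup_{\theta^\dagger\in S^b(\rho)}\E\,\Pi_{n,\tdp}\left(\|\theta-\theta^\dagger\|\ge L_n\,n^{-b/(2b+2p+1)}\,\middle|\,Y\right)\to0 .
\]
\end{cor}

\begin{proof}
The stopped posterior has mean $\hth(\hk)$ and coordinate variances $g_i(\hk)/(n\sigma_i^2)$ for $i\le D$. For these $i$, \eqref{eq:filter} gives $g_i(\hk)\lesssim1\wedge(M/i)^{2s}$. Since $2s-2p>1$, the sum of the variances is $\lesssim M^{2p+1}/n$. Theorem~\ref{thm:main} with $\gamma=0$ and Lemma~\ref{lem:moments} now give
\[
\E\int\|\theta-\theta^\dagger\|^2\,\Pi_{n,\tdp}({\rm d}\theta\mid Y)\lesssim m^{2p+1}/n=n^{-2b/(2b+2p+1)},
\]
and Markov's inequality completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The discrepancy principle fixes the residual at the stopping time, and inequality \eqref{eq:key} turns this into a bound on the distance to the estimator at the best deterministic level. Together with one moment estimate, this proves the corrected main theorem of \cite{TR}. It also shows that the stopped mean and the stopped posterior attain the minimax rate for the original signal.

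As in \cite{TR}, the argument requires a linear forward operator, a common eigenbasis for $G^*G$ and $C_0$, and polynomially decaying eigenvalues. It yields rates over Sobolev balls and does not replace the oracle inequalities for individual signals in \cite{BHR}. We have not considered the coverage of credible sets or the error due to a finite ensemble.

\begin{thebibliography}{99}

\bibitem{BHR} G.~Blanchard, M.~Hoffmann, and M.~Rei{\ss}. Optimal adaptation for early stopping in statistical inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 6(3):1043--1075, 2018. Numbering as in arXiv:1606.07702.

\bibitem{BHR2} G.~Blanchard, M.~Hoffmann, and M.~Rei{\ss}. Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.}, 12(2):3204--3231, 2018.

\bibitem{CW} A.~Celisse and M.~Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. \emph{J. Mach. Learn. Res.}, 22, 2021. Numbering as in arXiv:2004.08436.

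\bibitem{CT} Y.~S. Chow and H.~Teicher. \emph{Probability Theory: Independence, Interchangeability, Martingales}. Springer, third edition, 1997.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{HR} L.~Hucker and M.~Rei{\ss}. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001, 2024.

\bibitem{JL} B.~Jin and D.~A. Lorenz. Heuristic parameter-choice rules for convex variational regularization based on error estimates. \emph{SIAM J. Numer. Anal.}, 48(3):1208--1229, 2010.

\bibitem{KVZ} B.~T. Knapik, A.~W. van der Vaart, and J.~H. van Zanten. Bayesian inverse problems with Gaussian priors. \emph{Ann. Statist.}, 39(5):2626--2657, 2011.

\bibitem{SVZ} B.~T. Szab\'o, A.~W. van der Vaart, and J.~H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.}, 7:991--1018, 2013.

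\bibitem{TH} M.~Tienstra and G.~Hastermann. Hyperparameter selection via early stopping for Bayesian semilinear PDEs. arXiv:2510.18547, 2025.

\bibitem{TR} M.~Tienstra and S.~Reich. Early stopping for ensemble Kalman--Bucy inversion. arXiv:2403.18353. Statements are quoted from the version that contains the Schr\"odinger example.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix
\section{Appendix}\label{sec:appendix}

We first record the inequality used in Lemma~\ref{lem:moments}.

\begin{theorem}[Marcinkiewicz--Zygmund; Section 10.3 in \cite{CT}]\label{thm:MZ}
For each $\ell\ge2$ there is a constant $C_\ell$ such that, for every $D$ and all independent centred $Z_1,\dots,Z_D\in L^\ell$,
\[
\Bigl\|\sum_iZ_i\Bigr\|_{L^\ell}^2\le C_\ell\Bigl\|\sum_iZ_i^2\Bigr\|_{L^{\ell/2}}\le C_\ell\sum_i\|Z_i\|_{L^\ell}^2 .
\]
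\end{theorem}

The second step is the triangle inequality in $L^{\ell/2}$. We next show that neither the rate in Theorem~\ref{thm:main} nor the tolerance \eqref{eq:kappa} can be improved. Part (a) is classical, and its proof is Assouad's method \cite[Chapter~2]{Tsy}.

\begin{prop}\label{prop:sharp}
Let Assumption~\ref{ass} hold, apart from the condition on $\kappa$, and measure the risk by $\E\|\cdot-\theta^\dagger\|_\gamma^2$.
\begin{enumerate}
\item[(a)] The maximal risk of any estimator over $S^b(\rho)$ is $\gtrsim m^{-2(b-\gamma)}$.
\end{enumerate}
Now let $\kappa\asymp D/n$ be deterministic, put $w=|n\kappa-D|$, and suppose that $w/m\to\infty$ along a sequence of values of $n$. For large $n$ in this sequence the following hold.
\begin{enumerate}
\item[(b)] If $\kappa<D/n$, the risk of $\hth_{\tdp}$ at $\theta^\dagger=0$ is $\gtrsim w^{2q+1}/n$.
\item[(c)] If $\kappa>D/n$, the maximal risk of $\hth_{\tdp}$ over $S^b(\rho)$ is $\gtrsim(w/n)^{(b-\gamma)/(b+p)}$.
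\end{enumerate}
\end{prop}

For $b>\gamma$, the bounds in (b) and (c) exceed the minimax rate by a positive power of $w/m$. For $\kappa=D/(2n)$, $b>0$ and $\gamma=0$, the bound in (b) is of order $D^{2p+1}/n\asymp1$. This is the inconsistency claimed in Remark~\ref{rem:corrections}.

\begin{proof}
(a) Let $\theta_i^\dagger=\pm\rho\,m^{-b-1/2}$ with independent uniform signs for $m/2<i\le m$, and let all other coordinates vanish. Then $\theta^\dagger\in S^b(\rho)$ and $\sqrt n\,\sigma_i|\theta_i^\dagger|\lesssim1$. The Bayes test for the $i$th sign is the sign of $Y_i$, so every estimator misses that sign with probability $\gtrsim1$. A miss contributes at least $i^{2\gamma}(\theta_i^\dagger)^2\asymp m^{2\gamma-2b-1}$ to the loss. Summing over these coordinates, whose number is of order $m$, gives the claim.

For (b) and (c), note that $w\to\infty$ and $D/w^2\to0$ by \eqref{eq:ranges}.

(b) Let $N(k)$ be as in \eqref{eq:split}. Take $k=\eta w$, with a constant $\eta\in(0,1]$ so small that $N(k)\le w/2$ for large $n$. Then $k\le w\le D$. At $\theta^\dagger=0$, the variable $nR(k)=\sum_ir_i(k)^2\epsilon_i^2$ has mean $D-N(k)\ge n\kappa+w/2$ and variance at most $2D$. By Chebyshev's inequality, $R(k)>\kappa$ with probability tending to one. On this event $\hk\ge k$, so $g_i(\hk)\gtrsim1$ for $i\le k$, and
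\[
\|\hth(\hk)\|_\gamma^2\gtrsim\frac{k^{2q}}{n}\sum_{k/2<i\le k}\epsilon_i^2 .
\]
By the law of large numbers, the last sum exceeds $k/4$ with probability tending to one.

(c) Let $\theta^\dagger$ have the single non-zero coordinate $\theta_j^\dagger=\rho j^{-b}$, where $j=\lceil A(n/w)^{1/(2b+2p)}\rceil$. Choose the constant $A$ so large that $n\sigma_j^2(\theta_j^\dagger)^2\le w/2$. Since $w\lesssim D\lesssim n$, we have $j\asymp(n/w)^{1/(2b+2p)}$. The variable $nR(0)$ has mean at most $D+w/2=n\kappa-w/2$ and variance at most $2D+2w$. By Chebyshev's inequality, $R(0)\le\kappa$ with probability tending to one. On this event $\hth_{\tdp}=0$, and the loss equals $\rho^2j^{-2(b-\gamma)}\asymp(w/n)^{(b-\gamma)/(b+p)}$.
\end{proof}

\end{document}
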